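# Short Edges Do Not Make Sampling Easy: Exponential Lower Bounds for Subsets of Integer Hyper-rectangles on Which Local Search Is Exact

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the problem of sampling a uniform point from a subset $S$ of an integer hyper-rectangle. Baumert et al. linked poor performance of their Discrete Hit-and-Run (DHR) sampler to highly isolated points. For $S\subseteq\{0,1\}^n$, excluding such points from every face of the convex hull amounts to bounding the length of its edges. Local search then maximizes every linear function over $S$. Alimohammadi, Anari, Shiragur and Vuong conjectured that the same condition implies fractional log-concavity, a property that underlies efficient sampling.

We disprove this conjecture and show that short edges do not make sampling tractable. For infinitely many $n$, we construct sets with edges of Hamming length at most 200 on which DHR needs $2^{\Omega(n)}$ steps and whose polytopes have edge expansion $2^{-\Omega(n)}$. With a larger constant bound on edge length, every membership oracle algorithm needs $2^{\Omega(n)}$ calls in the worst case, either to sample approximately or to estimate $|S|$ within a factor $2^{cn}$, for some $c>0$. For explicitly given sets, neither task has a polynomial-time algorithm unless $\mathrm{NP}=\mathrm{RP}$. The last two results also hold in hyper-rectangles of constant side, for sets on which changing two coordinates at a time maximizes every separable concave function. If one coordinate at a time suffices, sampling is easy.

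## 1 Introduction

We study the following problem. A set $S$ inside a hyper-rectangle $H\subset Z^n$ is given by a membership oracle and one point $x_0\in S$, and we must produce a point that is nearly uniform on $S$. Baumert, Ghate, Kiatsupaibul, Shen, Smith and Zabinsky [5] introduced Discrete Hit-and-Run (DHR) for this problem. It converges on every $S$, and they proved polynomial mixing bounds for several examples. In continuous space, convexity is a general reason for efficient sampling. It is natural to ask which geometric condition plays this role on the lattice.

The quantity singled out in [5] is the *isolation index*, the largest distance from a point of $S$ to its nearest neighbor in $S$. A large index is offered there as a warning of slow mixing. A small index cannot guarantee fast mixing, as the union of two distant boxes shows. A much stronger requirement is that the index be small on every face of the convex hull of $S$. For $S\subseteq\{0,1\}^n$, this says that all edges of the hull are short. Equivalently, local search with a small radius has no false optima for any linear objective (Lemma 2.2). For a constant radius, linear optimization over $S$ then takes polynomial time [16].

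There is good evidence in favor of this condition. Among sets whose points all have the same coordinate sum, those with edges of length two are exactly the sets of bases of matroids [8]. Anari, Liu, Oveis Gharan and Vinzant [2] showed that these can be sampled in polynomial time. Alimohammadi, Anari, Shiragur and Vuong [1] extended the method to *fractionally log-concave* distributions, whose supports have edges of bounded length. They conjectured a converse: the uniform distribution on the vertices of a 0/1 polytope with edges of bounded length is fractionally log-concave, with a parameter bounded away from zero.

An older conjecture points the same way. Mihail and Vazirani conjectured that the graph of every 0/1 polytope has edge expansion at least one (see [6]). If edges have bounded length, this graph has polynomial degree, and such expansion would give a polynomial-time sampler.

We show that short edges guarantee none of these conclusions. In the statements below, $k$ is an absolute constant and $n$ ranges over an infinite set of dimensions.

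1. There are sets with edges of length at most 200 on which DHR has exponential mixing time and whose polytopes have exponentially small edge expansion (Theorem 4.1).
2. There are sets with edges of length at most $k$ whose fractional log-concavity parameter is $O(1/n)$. Thus the conjecture of [1] is false (Theorem 4.2).
3. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm approximately samples or counts all explicitly given sets with edges of length at most $k$ (Theorem 5.1).
4. In the oracle model of [5], these tasks need $2^{\Omega(n)}$ calls, with no complexity assumption (Theorem 5.2).

The last two results also hold in hyper-rectangles of constant side, for sets on which two-coordinate local search maximizes every separable concave function. Here the number two is best possible (Proposition 2.4).

All four results come from one construction. We group the values of each coordinate into levels and require the vector of levels to lie in a polymatroid. We then delete values from some levels, always keeping the largest. The best objective value available up to a given level remains concave in the level, so local search stays exact. The *number* of values in a level need not be log-concave. This lets us concentrate the uniform distribution on near-optimal solutions of a hard packing problem.

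Several ingredients have precedents. Gillmann [9] and Kwok, Lau and Tung [13] constructed 0/1 polytopes with poor *vertex* expansion, and our thin levels resemble the sparse middle layer of [13]. We also recall a 2026 announcement, by X. Yang, of a counterexample to the unrestricted Mihail–Vazirani conjecture. We have not been able to check it, and we claim novelty on that conjecture only for bounded edge length. Inflating the weight of optimal solutions to prove hardness of sampling goes back to Jerrum, Valiant and Vazirani [12]. Our oracle bound hides one solution in a matroid, as Jensen and Korte [11] did for matroid parity. To make the hidden solution better than all others by a linear margin, we combine expander codes [17] with matroids of a kind used by Balcan and Harvey [4].

Section 2 gives the construction and its two basic properties. Section 3 reviews mixing and expansion. Section 4 treats DHR and the two conjectures, Section 5 treats arbitrary algorithms, and Section 6 concludes.

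## 2 Sets with Short Edges

We write $d(x,y)$ for the $l_1$ distance and $|x|$ for the number of ones in a binary vector. Lengths of edges are measured with $d$.

**Definition 2.1.** *The **isolation index** of a set $T$ with at least two points is $\max_{x\in T}\min_{y\in T\setminus\{x\}}d(x,y)$. An **edge** of $S\subseteq\{0,1\}^n$ is an edge of the polytope $\mathrm{conv}(S)$.*

**Lemma 2.2.** *For $S\subseteq\{0,1\}^n$, the following are equivalent.*

1. *On every face of $\mathrm{conv}(S)$ of positive dimension, the points of $S$ have isolation index at most $k$.*
2. *Every edge of $S$ has length at most $k$.*
3. *For every linear objective, each point of $S$ that is not a maximizer has a better point of $S$ within distance $k$.*

*Proof.* All points of $S$ are vertices. An edge is a face containing exactly two of them, and every vertex of a face of positive dimension lies on an edge of that face. Hence 1 and 2 are equivalent. A vertex that is not a maximizer has a better adjacent vertex, so 2 implies 3. Finally, given an edge $xy$, slightly perturb an objective that exposes it, so that $y$ is the only point better than $x$. Then 3 gives $d(x,y)\le k$. □

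In a general hyper-rectangle, the corresponding objectives are the *separable concave* functions $F(w)=\sum_v f_v(w_v)$, where each $f_v$ has nonincreasing increments.

**Definition 2.3.** *A set $W\subseteq\{1,\dots,L\}^n$ is **$j$-coordinate exact** if, for every separable concave $F$, each point of $W$ that does not maximize $F$ over $W$ can be improved within $W$ by changing at most $j$ coordinates.*

**Proposition 2.4.** *A one-coordinate exact set is a Cartesian product. Given one of its points, it can be sampled exactly with at most $nL$ oracle calls.*

*Proof.* Let $x,y\in W$, fix $i$, and take $C>d(x,y)$. Put
$$F(z)=-C|z_i-y_i|-\sum_{j\ne i}|z_j-x_j|.$$
Suppose $z\in W$ agrees with $x$ outside coordinate $i$ and $z_i\neq y_i$. Then $F(z)<F(y)$, so some one-coordinate change improves $z$. This change must bring $z_i$ closer to $y_i$. Iterating from $x$, we find that replacing $x_i$ by $y_i$ gives a point of $W$. Hence $W$ is a product. Its factors are found by querying the $n$ axis-parallel lines through the given point. □

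We now describe the sets used in the rest of the paper. Let $\mathcal M$ be a matroid whose ground set is partitioned into parts $U_1,\dots,U_N$, each of size $\Delta\ge2$. We call the indices $v=1,\dots,N$ *sites*. Choose a positive integer $m$ and multiplicities $g_0,\dots,g_\Delta\in\{1,\dots,m\}$. Put $L=m(\Delta+1)$, and choose an even integer $D\ge4L^2$.

**Construction of $W$ and $S$**

1. Let $P$ be the set of vectors $(|I\cap U_1|,\dots,|I\cap U_N|)$ with $I$ independent in $\mathcal M$.
2. For $t=0,\dots,\Delta$, let $A_t$ consist of the $g_t$ largest integers in $(mt,\,m(t+1)]$. Let $A=\bigcup_tA_t$. A value $a\in A_t$ has **level** $\lambda(a)=t$.
3. Define
$$W=\{w\in A^N:(\lambda(w_1),\dots,\lambda(w_N))\in P\}\subseteq\{1,\dots,L\}^N.$$
4. With $n=DN$, write $x\in\{0,1\}^n$ as $N$ blocks $x_v\in\{0,1\}^D$, and define
$$S=\{x:(|x_1|-D/2,\dots,|x_N|-D/2)\in W\}.$$

Note that $A$ contains every multiple of $m$ in $\{1,\dots,L\}$. Points with all levels zero are feasible for every $\mathcal M$, and we fix one as $x_0$.

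We use three standard facts about $P$.

- By Rado's theorem, $P$ is the set of integer points of an integral polymatroid [15]. In particular, it is closed under decreasing a positive coordinate.
- Membership in $P$ is a matroid intersection problem. For fixed $\Delta$, it is decided deterministically in polynomial time, with $O(N^3)$ independence tests [15].
- If $t\in P$ does not maximize a separable concave function over $P$, then a point of $P$ of the form $t+e_u$, $t-e_v$ or $t+e_u-e_v$ is better [14, Chapter 6]. Here $e_u$ is a unit vector.

**Theorem 2.5.** *For every matroid and all multiplicities, $W$ is two-coordinate exact, and the improving changes can be taken of size at most $m$ in each coordinate. Every edge of $S$ has length at most $2m$.*

The proof needs one lemma.

**Lemma 2.6.** *If $f$ is concave on $\{1,\dots,L\}$, then*
$$h(t)=\max\{f(a):a\in A,\ \lambda(a)\le t\}$$
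*is nondecreasing and concave on $\{0,\dots,\Delta\}$.*

*Proof.* Monotonicity is clear. Let $p$ maximize $f$ on $\{1,\dots,L\}$, and define $\tau$ by $m\tau<p\le m(\tau+1)$.

Since $f$ is nondecreasing up to $p$, we have $h(t)=f(m(t+1))$ for $t<\tau$. So $h$ is concave in this range. Since $f$ is nonincreasing after $p$ and $m(\tau+1)\in A_\tau$, we have $h(t)=h(\tau)$ for $t\ge\tau$.

It remains to compare the increments at $\tau$ and $\tau-1$ when $\tau\ge2$. We have
$$h(\tau)-h(\tau-1)\le f(p)-f(m\tau)\le f(m\tau)-f(m(\tau-1))=h(\tau-1)-h(\tau-2).$$
For the middle inequality, $f(p)-f(m\tau)$ is a sum of at most $m$ unit increments of $f$. Each is at most each of the $m$ increments preceding $m\tau$, and those are nonnegative. □

**Proof of Theorem 2.5.** Let $F=\sum_vf_v$ be separable concave, and let $w\in W$ fail to maximize it. Write $t_v=\lambda(w_v)$, and obtain $h_v$ from $f_v$ as in Lemma 2.6. We use the following consequence of concavity:
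$$f(a)>f(b)\ \Longrightarrow\ f(a')>f(b)\quad\text{for every } a'\ne b\text{ between }a\text{ and }b.\tag{1}$$

Suppose first that $f_v(w_v)<h_v(t_v)$ for some $v$. Choose $a\in A$ of level at most $t_v$ with $f_v(a)>f_v(w_v)$. Move $w_v$ to the next element of $A$ in the direction of $a$. The move has size at most $m$ and improves $F$ by (1). It does not raise the level, so the new point is in $W$.

Now suppose that $f_v(w_v)=h_v(t_v)$ for every $v$. Every $w'\in W$ satisfies $F(w')\le\sum_vh_v(\lambda(w'_v))$, so $t$ does not maximize $\sum_vh_v$ over $P$. The $h_v$ are concave and nondecreasing. Hence there is a better point $t'\in P$ of the form $t+e_u$ or $t+e_u-e_v$, and $h_u(t_u+1)>h_u(t_u)$.

The value $h_u(t_u+1)$ is therefore attained at some $a\in A_{t_u+1}$. If $w_u<m(t_u+1)$, then (1) gives $f_u(m(t_u+1))>f_u(w_u)=h_u(t_u)$, which is impossible. So $w_u=m(t_u+1)$. Replace $w_u$ by $a$, a change of at most $m$.

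If $t'$ also lowers coordinate $v$, replace $w_v$ by $mt_v$, again a change of at most $m$. This value attains $h_v(t_v-1)$. Otherwise some $a'\in A$ with $a'<mt_v$ would have $f_v(a')>f_v(mt_v)$. Concavity would then give $f_v(w_v)<f_v(a')\le h_v(t_v)$, contrary to our assumption.

The new point has level vector $t'$ and objective value $\sum_vh_v(t'_v)>F(w)$. This proves the statement about $W$.

For $S$, we verify condition 3 of Lemma 2.2. Given a linear objective, let $f_v(a)$ be the sum of the $D/2+a$ largest coefficients in block $v$. Each $f_v$ is concave, and the maximum of the objective over $S$ equals the maximum of $F=\sum_vf_v$ over $W$.

Let $x\in S$ fail to be a maximizer, and let $w$ be its image in $W$. If some block $v$ contributes less than $f_v(w_v)$, exchanging a one and a zero in that block improves $x$ at distance two. Otherwise $x$ has value $F(w)$, and the first part gives a better $w'$ with $d(w,w')\le2m$. In the affected blocks, switch on the zeros with the largest coefficients or switch off the ones with the smallest. This gives a point of $S$ of value $F(w')$ within distance $2m$ of $x$. □

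We next describe the uniform distribution. A site is *full* at a point if its level is $\Delta$. A set $X$ of sites is *packable* if $\bigcup_{v\in X}U_v$ is independent in $\mathcal M$. The full sites of any feasible point are packable. Let $\alpha$ be the largest size of a packable set.

Put $B=\binom D{D/2}$. For $1\le a\le L$,
$$1\ \ge\ \frac1B\binom D{D/2+a}=\prod_{i=1}^a\Big(1-\frac{2i-1}{D/2+i}\Big)\ \ge\ 1-\frac{2L^2}D\ \ge\ \frac12.\tag{2}$$

Given $\Delta$ and $\epsilon>0$, choose an integer $s$ with $s^\epsilon\ge4(\Delta+1)$. The **standard parameters** for $(\Delta,\epsilon)$ are
$$m=s^2,\qquad(g_0,\dots,g_\Delta)=(s,1,\dots,1,s^2),\qquad D=4L^2.$$
They do not depend on $N$ or $\mathcal M$. Call a feasible point *typical* if it has more than $\alpha-\epsilon N$ full sites.

**Proposition 2.7.** *With the standard parameters,*
$$2^{-N}\le\frac{|S|}{(Bs)^Ns^\alpha}\le(\Delta+1)^N,\tag{3}$$
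*and all but a fraction at most $2^{-N}$ of the points of $S$ are typical. The same holds for $W$, with $B$ replaced by 1.*

*Proof.* There are at most $(\Delta+1)^N$ level vectors. One with $j$ full sites accounts for at most $B^Ns^{2j}s^{N-j}=(Bs)^Ns^j$ points. The vector equal to $\Delta$ on a largest packable set and zero elsewhere lies in $P$. By (2), it accounts for at least $2^{-N}(Bs)^Ns^\alpha$ points. This gives (3).

The same bounds show that the fraction of points with $j\le\alpha-\epsilon N$ is at most $(2(\Delta+1))^Ns^{-\epsilon N}\le2^{-N}$. For $W$, omit the binomial factors. □

Our basic matroids come from graphs. Let $G$ be a loopless multigraph on the sites, with maximum degree at most $\Delta$. Let $U_v$ consist of the half-edges at $v$, padded to size $\Delta$ with unconstrained elements. In the **half-edge matroid** of $G$, a set is independent if it contains at most one half of each edge. The packable sets are exactly the stable sets of $G$, that is, the sets spanning no edge.

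## 3 Review of Mixing Times and Expansion

For the uniform target, a transition of DHR from $x$ is as follows [5]. Two independent nearest neighbor random walks on $Z^n$ start at $x$, and each stops when it leaves $H$. The next state is drawn uniformly from their visits to $S$, counted with multiplicity, with the common start counted once. The transition matrix $Q=\{q_{xy}\}$ is symmetric [5, Theorem 2.1]. By its *mixing time* we mean the least $T$ such that, from every initial point, the state at time $T$ is within variation distance $1/4$ of uniform.

The *edge expansion* of $\mathrm{conv}(S)$ is the minimum, over $R\subset S$ with $0<|R|\le|S|/2$, of the number of edges leaving $R$ divided by $|R|$. The usual bottleneck argument bounds both quantities.

**Lemma 3.1.** *Let $H=\{0,1\}^n$, and let the edges of $S\subseteq H$ have length at most $k$. Suppose $\Psi:S\to R$ satisfies $|\Psi(x)-\Psi(y)|\le d(x,y)$. For some $b\ge k$, put*
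$$S_+=\{\Psi>b\},\qquad S_0=\{|\Psi|\le b\},\qquad S_-=\{\Psi<-b\}.$$
*If $S_+$ and $S_-$ are nonempty and $|S_0|\le\beta\min(|S_+|,|S_-|)$, then the edge expansion is at most $\beta n^k$. The mixing time of DHR is at least $1/(4\phi)$, where $\phi=\beta+2^{1-2b}$.*

*Proof.* We may assume $|S_+|\le|S_-|$. Every edge leaving $S_+$ ends in $S_0$, and every vertex has degree at most $n^k$. This proves the first claim.

In the cube, each step of a nearest neighbor walk leaves $H$ with probability $1/2$. So DHR moves farther than $2b$ with probability at most $2^{1-2b}$. By the symmetry of $Q$,
$$\sum_{x\in S_+,\,y\notin S_+}q_{xy}\le|S_0|+2^{1-2b}|S_+|\le\phi|S_+|.$$
Start the chain uniformly on $S_+$. At all times, each point has probability at most $1/|S_+|$. Hence the chain leaves $S_+$ within $T$ steps with probability at most $T\phi$. Since $|S_+|\le|S|/2$, mixing requires $T\phi\ge1/4$. □

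Finally, let $p_S(z)=\sum_{x\in S}\prod_iz_i^{x_i}$. Following [1], the uniform distribution on $S$ is *$\theta$-fractionally log-concave*, for $0<\theta\le1$, if $\log p_S(z_1^\theta,\dots,z_n^\theta)$ is concave on the positive orthant. The Hessian of this function at the all-ones vector is $\theta^2\mathrm{Cov}(x)-\theta\,\mathrm{diag}(E[x])$, with $x$ uniform on $S$. The property therefore implies
$$\mathrm{Var}(\omega\cdot x)\le\frac1\theta\sum_i\omega_i^2\qquad\text{for all }\omega\in R^n.\tag{4}$$

## 4 DHR Mixing Time When Edges Are Short

We apply the construction to bipartite graphs. Most points then have their full sites mainly on one side, and few points lie between the two resulting groups.

### 4.1 A Random Bipartite Graph

**Theorem 4.1.** *There is a constant $c>0$ such that, for infinitely many $n$, some $S\subseteq\{0,1\}^n$ has the following properties.*

1. *Every edge has length at most 200.*
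2. *DHR with the uniform target has mixing time at least $2^{cn}$.*
3. *The edge expansion of $\mathrm{conv}(S)$ is at most $2^{-cn}$.*

*Proof.* Take $M$ left sites and $M$ right sites. Let $G$ be the union of $\Delta=21$ independent, uniformly random perfect matchings between the two sides. Use its half-edge matroid with
$$m=100,\qquad(g_0,\dots,g_{21})=(100,1,\dots,1,100),\qquad D=4000L^2.$$
Property 1 follows from Theorem 2.5.

Let $\Psi$ be the number of full left sites minus the number of full right sites. Changing one bit affects only one site, so $\Psi$ satisfies the Lipschitz condition of Lemma 3.1. We take $b=M/50$ and first count in $W$. Each site has 100 full values and 120 other values.

If all right sites have level zero, the left sites are unconstrained. This gives $100^{2M}(2.2)^M$ points. Among them, the left sites are independently full with probability $5/11$. Since $\ln2.2>0.788$, for large $M$ and every $G$ we obtain
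$$|\{w\in W:\Psi>b\}|\ge\tfrac12\,100^{2M}e^{0.788M}.\tag{5}$$
The same bound holds for $\Psi<-b$.

Next fix a set of $\xi M$ left sites and a set of $\eta M$ right sites. At most $100^{2M}(1.2)^{(2-\xi-\eta)M}$ points have exactly these full sites. There are none unless the two sets are joined by no edge, an event of probability at most
$$(1-\eta)^{21\xi M}\le e^{-21\xi\eta M}.$$
The binomial theorem gives
$$\binom M{\xi M}(1.2)^{(1-\xi)M}\le(1.2+e^{-2})^Me^{2\xi M}.$$
Hence the expected number of points with $\xi M$ full left sites and $\eta M$ full right sites is at most
$$100^{2M}\exp\Big(M\big[2\ln(1.2+e^{-2})+2(\xi+\eta)-21\xi\eta\big]\Big).$$
When $|\xi-\eta|\le1/50$,
$$2(\xi+\eta)-21\xi\eta=2(\xi+\eta)-\tfrac{21}4(\xi+\eta)^2+\tfrac{21}4(\xi-\eta)^2\le\tfrac4{21}+0.0021.$$
Also $2\ln(1.2+e^{-2})<0.5784$ and $4/21<0.1905$. Summing over $\xi$ and $\eta$, we conclude that some $G$ satisfies
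$$|\{w\in W:|\Psi|\le b\}|\le(M+1)^2\,100^{2M}e^{0.771M}.\tag{6}$$

Fix this $G$. By (2), each point of $W$ has between $e^{-0.002M}B^{2M}$ and $B^{2M}$ preimages in $S$. By (5) and (6), Lemma 3.1 applies with $\beta=e^{-M/100}$ for large $M$. Since $n=2DM$, properties 2 and 3 follow. □

### 4.2 The Double Cover of an Expander

To contradict (4), we need a linear function that separates two groups of equal size.

**Theorem 4.2.** *There are constants $k$ and $C$ such that, for infinitely many $n$, some $S\subseteq\{0,1\}^n$ with edges of length at most $k$ has a uniform distribution that is not $\theta$-fractionally log-concave for any $\theta>C/n$. One may also require all points of $S$ to have the same coordinate sum.*

*Proof.* For a suitable constant $\Delta\ge3$, there are arbitrarily large $\Delta$-regular graphs in which every adjacency eigenvalue except the first has absolute value less than $\Delta/10$ [10]. Take one with $M$ vertices. By the expander mixing lemma [10], any two sets of at least $M/10$ vertices, disjoint or not, are joined by an edge.

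Let $G$ be its bipartite double cover, so that $N=2M$. Use the half-edge matroid of $G$ with the standard parameters for $(\Delta,1/40)$. By Theorem 2.5, the edges of $S$ have bounded length. Define
$$\Phi(x)=\sum_{v\text{ left}}|x_v|-\sum_{v\text{ right}}|x_v|.$$
Exchanging the two sides is an automorphism of $G$, so $E[\Phi]=0$.

Since $\alpha\ge M$, a typical point has more than $0.95M$ full sites. They form a stable set, so one side has fewer than $0.1M$ of them. The other side has more than $0.85M$, and its levels sum to at least $0.85\Delta M$. All levels together sum to at most $\Delta M$, the number of edges of $G$. As a value at level $t$ lies in $(mt,mt+m]$, every typical point satisfies
$$|\Phi|\ge m(0.7\Delta M-M)\ge M.$$
Proposition 2.7 now gives $\mathrm{Var}(\Phi)\ge M^2/2$. The coefficients of $\Phi$ are $\pm1$, so (4) forces $\theta\le2n/M^2=8D^2/n$.

For the last claim, replace each $x$ by $(x,\mathbf 1-x)$. This doubles the dimension and the edge lengths, and the same $\Phi$ applies. □

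## 5 Sampling Complexity When the Algorithm Is Arbitrary

A bottleneck defeats local chains but leaves room for other methods. We now rule these out. An *approximate sampler* is a randomized algorithm whose output is within variation distance $1/2$ of uniform.

### 5.1 Explicitly Given Sets

We use the following consequence of the PCP theorem [3]. There are constants $\Delta$ and $\gamma>0$ for which this problem is NP-hard: given an integer $a$ and a graph with $N$ vertices and maximum degree at most $\Delta$, distinguish stability number at least $a$ from stability number at most $a-\gamma N$.

**Theorem 5.1.** *There are constants $k$, $L$ and $c>0$ with the following property. Consider sets $S\subseteq\{0,1\}^n$ with edges of length at most $k$, given by a membership circuit and a feasible point. Estimating $|S|$ within a factor $2^{cn}$ is NP-hard, and there is no polynomial-time approximate sampler unless $\mathrm{NP}=\mathrm{RP}$. Both statements also hold for two-coordinate exact subsets of $\{1,\dots,L\}^n$.*

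*Proof.* Given the graph, use its half-edge matroid with the standard parameters for $(\Delta,\epsilon)$, where $\epsilon=\gamma/5$. Then $\alpha$ is the stability number. The dimension is linear in $N$, and a membership circuit can be built in polynomial time. Theorem 2.5 gives the required geometry.

Since $2$ and $\Delta+1$ are at most $s^\epsilon$, (3) gives
$$\big|\log_s|S|-N\log_s(Bs)-\alpha\big|\le\epsilon N.$$
An estimate of $|S|$ within a factor $2^N$ therefore determines $\alpha$ within $2\epsilon N<\gamma N/2$. This decides the gap problem.

For $N\ge2$, an approximate sampler returns a typical point with probability at least $1/2-2^{-N}\ge1/4$. Accept if the full sites of its output form a stable set of size greater than $a-\gamma N$. This test accepts with probability at least $1/4$ when $\alpha\ge a$, and never when $\alpha\le a-\gamma N$. So a polynomial-time sampler implies $\mathrm{NP}=\mathrm{RP}$.

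The proof for $W$ is the same. □

### 5.2 Sets Given by a Membership Oracle

**Theorem 5.2.** *There are constants $k$, $L$ and $c>0$ with the following property. For infinitely many $n$, there is a family of subsets of $\{0,1\}^n$, with edges of length at most $k$ and a common known point, on which each of these tasks needs at least $2^{cn}$ membership oracle calls in the worst case:*

1. *approximate sampling;*
2. *estimating the cardinality within a factor $2^{cn}$, with probability at least $2/3$.*

*The same holds for a family of two-coordinate exact subsets of $\{1,\dots,L\}^n$.*

We build a graph whose large stable sets fall into exponentially many separated clusters. A matroid then excludes all clusters but one.

We use the existence of expander codes [17] in the following form. There are an integer $\mu$ and a constant $0<\delta<1$ such that, for infinitely many even $r$, some binary matrix $K$ has $r/2$ rows, $r$ columns, $\mu$ ones per column and $2\mu$ ones per row, and satisfies
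$$|Ky|\ge|y|\qquad\text{whenever }|y|\le\delta r.\tag{7}$$
Here $Ky$ is computed modulo two. The code $\mathcal C=\ker K$ has at least $2^{r/2}$ words. By (7), their pairwise distances exceed $\delta r$.

Put $\rho=\delta/(8\mu+4)$ and $\nu=\lfloor\delta r/2\rfloor$, with $r$ large enough that $\nu>\delta r/4$. Let
$$Y=\{y\in\{0,1\}^r:|Ky|\le\mu\rho r\}.$$
By (7), two words of $Y$ are at distance either at most $2\mu\rho r$ or more than $\delta r$. Extend $\mathcal C$ to a maximal set $\mathcal Z\subseteq Y$ with pairwise distances exceeding $\delta r$. Every word of $Y$ is then within distance $2\mu\rho r$ of a word of $\mathcal Z$.

Define a graph $G$ in the manner of [7].

- Each column $i$ contributes a clique of two *literal* vertices, $(i,0)$ and $(i,1)$.
- Each row $j$ contributes a clique of vertices $(j,\sigma)$, one for each assignment $\sigma$ of even parity to the columns occurring in that row.
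- The vertex $(j,\sigma)$ is joined to $(i,1-\sigma_i)$ for each column $i$ occurring in row $j$.

The graph has $N=(2+2^{2\mu-2})r$ vertices, partitioned into $3r/2$ cliques. Its maximum degree is at most $\Delta-1$, for a constant $\Delta$.

For $z\in\mathcal Z$, let $\Lambda_z=\{(i,z_i):1\le i\le r\}$. Distinct $z,z'\in\mathcal Z$ satisfy $|\Lambda_z\cap\Lambda_{z'}|\le r-2\nu$. Hence every set $I$ of literals satisfies
$$|I|\ge|I\cap\Lambda_z|+|I\cap\Lambda_{z'}|-(r-2\nu).\tag{8}$$
We say that a set *points to* $z$ if it contains more than $r-\nu$ elements of $\Lambda_z$. By (8), a set with at most $r$ literals points to at most one word of $\mathcal Z$.

**Lemma 5.3.** *Every stable set $X$ of $G$ with $|X|>3r/2-\rho r$ points to exactly one word of $\mathcal Z$.*

*Proof.* The set $X$ misses fewer than $\rho r$ of the cliques. Let $y_i=1$ if $(i,1)\in X$, and $y_i=0$ otherwise. If $X$ meets the clique of a row and the cliques of all its columns, then $y$ satisfies that row. Each missed clique affects at most $\mu$ rows, so $y\in Y$.

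Choose $z\in\mathcal Z$ within distance $2\mu\rho r$ of $y$. Then
$$|X\cap\Lambda_z|\ge r-(2\mu+1)\rho r=r-\delta r/4>r-\nu.$$
Uniqueness holds because a stable set has at most $r$ literals. □

**Lemma 5.4.** *For each $\mathcal Z'\subseteq\mathcal Z$, the sets of at most $r$ literals that point to no word of $\mathcal Z'$ are the independent sets of a matroid $\mathcal N(\mathcal Z')$.*

*Proof.* The family contains the empty set and is closed under taking subsets. Let $I$ and $J$ belong to it, with $|I|<|J|$. Since $|I|<r$, (8) shows that at most one $z\in\mathcal Z'$ has $|I\cap\Lambda_z|=r-\nu$.

If there is no such $z$, any element of $J\setminus I$ can be added to $I$. If there is one, then $|J\setminus\Lambda_z|>|I\setminus\Lambda_z|$. So $J\setminus(I\cup\Lambda_z)$ is nonempty, and any of its elements can be added. □

**Proof of Theorem 5.2.** Start with the half-edge matroid of $G$, with $\Delta-1$ elements per site. Give each site one more element. At row vertices, this element is unconstrained. On the new elements at literal vertices, impose $\mathcal N(\mathcal Z')$ as a direct summand. A set of sites is now packable exactly when it is stable and points to no word of $\mathcal Z'$.

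Use the standard parameters for $(\Delta,\epsilon)$, where $\epsilon=\rho r/N$ is a constant. Let $S_*$ be the set obtained from $\mathcal Z'=\mathcal Z$. For each codeword $z\in\mathcal C$, let $S_z$ be the set obtained from $\mathcal Z'=\mathcal Z\setminus\{z\}$. These sets form our family. They all contain $x_0$, and their edges have bounded length by Theorem 2.5.

For $S_*$, Lemma 5.3 gives $\alpha\le3r/2-\epsilon N$. For $S_z$, the literals of $\Lambda_z$ together with the row vertices agreeing with $z$ are packable, so $\alpha=3r/2$. By Lemma 5.3, the full sites of a typical point of $S_z$ point to exactly one word. Since they are packable, that word is $z$. Consequently, no point is typical for two different sets $S_z$. Moreover, (3) gives
$$|S_z|/|S_*|\ge s^{\epsilon N}(2(\Delta+1))^{-N}\ge2^N.\tag{9}$$

Consider an algorithm making at most $q$ oracle calls. Fix its random choices and run it on $S_*$. Answer each call by matroid intersection, using at most $C_0N^3$ independence tests, where $C_0$ is a constant.

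A test has different answers for $S_*$ and $S_z$ only if its part in $\mathcal N$ has at most $r$ literals and points to $z$. For each test, this happens for at most one $z$. Therefore the run on $S_z$ is identical to the run on $S_*$ for all but at most $C_0N^3q$ codewords $z$.

Suppose the algorithm is an approximate sampler. Its output on $S_*$ is typical for at most one $S_z$. Average over the random choices and over a uniform $z\in\mathcal C$. The probability that the output on $S_z$ is typical for $S_z$ is then at most
$$(C_0N^3q+1)\,2^{-r/2}.$$
By Proposition 2.7, this probability is at least $1/4$.

Suppose instead that the algorithm estimates the cardinality within a factor $2^{N/3}$. By (9), no answer is correct for both $S_*$ and $S_z$. For every $z$, the two runs must therefore differ with probability at least $1/3$. Averaging gives $C_0N^3q\,2^{-r/2}\ge1/3$.

In both cases $q=\Omega(2^{r/2}/N^3)$. Since $N$ and $n$ are constant multiples of $r$, the claim follows. The same proof applies to the corresponding sets $W$. □

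## 6 Conclusions

We have shown that a bounded isolation index on every face does not ensure efficient uniform sampling, although it makes linear optimization easy. DHR can need exponentially many steps when edges have length at most 200. For a larger constant bound, every oracle algorithm needs exponentially many calls on some set. In particular, edge length alone cannot extend the sampling theorem for matroids to all 0/1 polytopes with bounded edges.

In hyper-rectangles of sufficiently large constant side, the boundary is sharp in the number of coordinates that local search must change. Sampling is easy for one coordinate and can be exponentially hard for two. We have not located the boundary in terms of edge length. The constant 200 was not optimized, and our constants in Theorems 4.2, 5.1 and 5.2 are much larger. The smallest edge length at which sampling becomes hard remains open.
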